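\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\title{Randomized Coding for the Dirty Paper Arbitrarily Varying Channel with Unequal State Knowledge:\\ Capacity, Dispersion and High-Rate Reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study writing on dirty paper against a power-constrained jammer when the encoder, the jammer and the decoder have different non-causal observations of the state. The state and the observations are memoryless and jointly Gaussian with an arbitrary covariance matrix, and the channel also adds independent Gaussian noise of positive variance. For codes with unlimited shared randomness, under the maximal probability of error criterion, we determine the capacity, the dispersion, and the reliability function above a critical rate which lies strictly below capacity. With list decoding we obtain the exact exponent at every positive rate, once the list size exceeds a constant depending on the rate. The jammer's observation lowers the capacity if and only if it is correlated with the part of the state that the encoder and the decoder together cannot predict. The capacity theorem of Budkuley, Dey and Prabhakaran is the first-order term of the special case in which the encoder and the jammer both see the state exactly.
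\end{abstract}

\section{Introduction}
In this paper, we ask how much a jammer gains from knowing the state of a dirty paper channel. Costa~\cite{costa}, building on Gelfand and Pinsker~\cite{gp}, showed that a Gaussian state known to the encoder does not reduce the capacity of an additive white Gaussian noise (AWGN) channel. Budkuley, Dey and Prabhakaran~\cite{bdp15,bdp17} added a jammer who also knows the state, which gives an \emph{arbitrarily varying channel} (AVC). For input power $P$, jamming power $\Lambda$ and noise variance $\sigma^2$, they proved that the randomized coding capacity is
\begin{equation}\label{eq:old}
\frac12\log\left(1+\frac{P}{\Lambda+\sigma^2}\right).
\end{equation}
The state is thus of no use to the jammer. This conclusion concerns only the capacity, and it assumes that the encoder knows the state perfectly. We remove both restrictions.

Several special cases and related models have been studied. Without a state, Hughes and Narayan~\cite{hn} found the capacity of the Gaussian AVC, and Thomas and Hughes~\cite{th} gave exponential error bounds which agree near capacity. Sarwate and Gastpar~\cite{sg} considered a state hidden from the jammer, and Kosut and Kliewer~\cite{kk} studied the dispersion of finite-alphabet AVCs. Without a jammer, Costa's result extends to arbitrary interference~\cite{cl,esz} and to noisy observations at the encoder and the decoder~\cite{pr}. Again without a jammer, and with perfect state knowledge at the encoder, Liu, Moulin and Koetter~\cite{lmk} attained the AWGN random coding exponent (see also~\cite{sew,tm}), and Scarlett~\cite{scarlett} attained the AWGN dispersion. The framework with three separate observations is due to Moulin and Wang~\cite{mw}. They treated finite alphabets and an adversary who acts on the channel input, and obtained random coding exponents and a capacity formula with an auxiliary variable of unbounded cardinality.

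Here the three observations are arbitrary Gaussian vectors, jointly Gaussian with the state, and the jammer does not see the channel input. We find the capacity and the dispersion, and we find the reliability function above a critical rate, with matching converses. In general the best jammer does use its observation, and the users must respond with an estimate of the state that differs from the minimum mean square error estimate. In the model of~\cite{bdp15,bdp17}, our results show that the state affects neither the dispersion nor the high-rate reliability. This remains true if the jammer chooses the state itself, with no power constraint.

The scheme combines ideas from the works above. Modulo reduction of the interference comes from~\cite{esz}, and a rate-dependent scaling parameter from~\cite{lmk}. The converses follow the information spectrum method~\cite{ppv} and the change of measure of Haroutunian~\cite{har}. The main additional step is to show that a single linear estimate of the state is optimal against all jamming strategies at once, also on the large deviation scale.

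Section~\ref{sec:model} describes the problem and Section~\ref{sec:main} states the results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} works out an example and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs of the lemmas.

\section{System Model and Problem Description}\label{sec:model}
Fix $P,\Lambda,\sigma^2>0$. Let $(S,A,B,D)$ be zero-mean and jointly Gaussian, where $S$ is a scalar and $A,B,D$ are finite-dimensional, possibly empty, vectors. Boldface denotes $n$-blocks, and a block of vectors is a matrix with $n$ rows. The block $(\vec S,\vec A,\vec B,\vec D)$ consists of $n$ independent and identically distributed (i.i.d.) copies of $(S,A,B,D)$. The encoder, the jammer and the decoder observe $\vec A$, $\vec B$ and $\vec D$ respectively, all non-causally. The channel output is
\[
\vec Y=\vec X+\vec S+\vec S_0+\vec J+\vec Z,
\]
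where the noise $\vec Z\sim\mathcal N(0,\sigma^2I_n)$ is independent of everything else.

Knowing the message $m$ and $\vec B$, the jammer draws $(\vec J,\vec S_0)$ from any conditional distribution under which $\|\vec J\|^2\le n\Lambda$. The additional state $\vec S_0$ is unconstrained, but it is shown to the encoder. Our converses use $\vec S_0=\vec 0$, so \emph{all results hold both with and without $\vec S_0$}. The model of~\cite{bdp15} is the case $A=B=S$, with $D$ empty and $\vec S_0=\vec 0$.

An $(n,M,L)$ \emph{deterministic code} has an encoder $\vec X=f(m,\vec A,\vec S_0)$, $m\in\{1,\dots,M\}$, with $\|\vec X\|^2\le nP$ always, and a decoder $g(\vec Y,\vec D)$ which outputs at most $L$ messages. Ordinary decoding is the case $L=1$. A \emph{randomized code} is a random choice of a deterministic code, independent of the state and the observations. The jammer knows its distribution but not its realization. The \emph{maximal probability of error} is the supremum of $\PP(m\notin g(\vec Y,\vec D))$ over messages and jamming strategies. Let $P_e^*(n,M,L)$ be its infimum over randomized codes, and let
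\[
M^*(n,\epsilon)=\max\{M:P_e^*(n,M,1)\le\epsilon\}.
\]
The \emph{capacity} is the supremum of the rates $R$ with $P_e^*(n,\lceil e^{nR}\rceil,1)\to0$. Logarithms are natural, $Q$ is the standard normal tail function, and $\hat{\vec x}=\vec x/\|\vec x\|$.

Without loss of generality, $B$ has identity covariance. Let $T\in\mathbb R^k$ be an orthonormal basis for the span of the entries of $(A,D)$. Then $T$ and $(A,D)$ are linear functions of each other. Put $W=S+Z$. For $a\in\mathbb R^k$, we split the error of the estimate $a^\top T$ into the part the jammer knows and the remainder:
\[
W-a^\top T=b_a+e_a,\qquad b_a=\E[W-a^\top T\mid B].
\]
Let $\beta(a)$ and $\tau(a)$ be the standard deviations of $b_a$ and $e_a$. Note that $e_a$ is independent of $B$ and that $\tau(a)\ge\sigma$.

\section{The Main Results}\label{sec:main}
Define the effective noise power
\begin{equation}\label{eq:Nstar}
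N_*=\min_{a\in\mathbb R^k}\left\{\tau(a)^2+\big(\beta(a)+\sqrt\Lambda\big)^2\right\}
=\min_{a\in\mathbb R^k}\left\{\E(W-a^\top T)^2+2\sqrt\Lambda\,\beta(a)+\Lambda\right\}.
\end{equation}
Since $\beta(a)=\|\E[B(W-a^\top T)]\|$, the objective is strictly convex and coercive. Let $a_*$ be its minimizer, and put
\[
\beta=\beta(a_*),\qquad\tau=\tau(a_*),\qquad\kappa=\beta+\sqrt\Lambda,\qquad\alpha=\frac{P}{P+N_*}.
\]

\begin{theorem}[Capacity and Dispersion]\label{thm:disp}
For every $\epsilon\in(0,1)$,
\[
\log M^*(n,\epsilon)=nC-\sqrt{nV}\,Q^{-1}(\epsilon)+O(\log n),
\]
where
\[
C=\frac12\log\left(1+\frac P{N_*}\right),\qquad
V=\alpha(1-\alpha)+\frac{\alpha^2\left(\tau^4+2\kappa^2\tau^2+\kappa^2\beta^2\right)}{2N_*^2}.
\]
In particular, the capacity is $C$ and the strong converse holds.
\end{theorem}

The error exponent is the value of a finite-dimensional convex program. Complete $B$ to a standard Gaussian vector $\Xi=(B,B')$ of which $S$, $Z$ and $T$ are linear functions, and keep these linear functions fixed. Let $\mathcal K$ be the set of all covariance matrices $K$ for $(\Xi,J)$ with $K_J\le\Lambda$. Subscripts denote diagonal blocks, and $K_{B'|BJ}$ is the error covariance of the linear regression of $B'$ on $(B,J)$ under $K$. Define
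\begin{gather*}
F_a(K)=\E_K(W+J-a^\top T)^2,\qquad t(K)=\min_aF_a(K),\\
\dd(K)=\tfrac12\left(\tr K_\Xi-\dim\Xi-\log\det K_B-\log\det K_{B'|BJ}\right).
\end{gather*}
For real $r,t$ with $r^2<Pt$, put
\begin{equation}\label{eq:I}
w=t-\frac{r^2}{P},\qquad y=P+2r+t,\qquad I_0(r,t)=\frac12\log\frac tw,\qquad I_1(r,t)=\frac12\log\frac yw.
\end{equation}
For a Gaussian input of power $P$ and a Gaussian noise of power $t$ with covariance $r$, these are the mutual informations of the input with the noise and with the output. Let $\mathcal F=\{(K,r):K\in\mathcal K,\ \dd(K)<\infty,\ r^2<Pt(K)\}$ and
\begin{equation}\label{eq:E0}
E_0(\rho)=\min_{(K,r)\in\mathcal F}\big\{\dd(K)+I_0(r,t(K))+\rho I_1(r,t(K))\big\},\qquad
E_{sp}(R)=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}.
\end{equation}
The \emph{critical rate} $R_L$ is the right derivative of the concave function $E_0$ at $\rho=L$.

\begin{theorem}[Reliability]\label{thm:exp}
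Fix $L\ge1$. For all $n$, $M$ and $0<\rho\le L$,
\begin{equation}\label{eq:ach}
P_e^*(n,M,L)\le e^{-n^2}+3\sqrt n\,(2n^2M)^\rho e^{-nE_0(\rho)}.
\end{equation}
For every $R>0$,
\begin{equation}\label{eq:conv}
\limsup_{n\to\infty}-\frac1n\log P_e^*(n,\lceil e^{nR}\rceil,L)\le E_{sp}(R).
\end{equation}
If also $R\ge R_L$, the limit exists and equals $E_{sp}(R)$. Moreover, $R_L<C$, $R_L\to0$ as $L\to\infty$, and $E_{sp}(R)>0$ for $0<R<C$.
\end{theorem}

The next statement identifies when the jammer's observation is useless.

\begin{corollary}\label{cor}
Let $N_1=\sigma^2+\operatorname{Var}(S\mid A,D)$. Then $N_*\ge N_1+\Lambda$, with equality if and only if $S-\E[S\mid A,D]$ is independent of $B$. In the case of equality, $C$, $V$ and $E_0$ are those of the Gaussian AVC with no state and noise variance $N_1$. Explicitly,
\begin{gather}
V=\alpha(1-\alpha)+\frac{\alpha^2N_1(N_1+2\Lambda)}{2(N_1+\Lambda)^2},\nonumber\\
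E_0(\rho)=\min\left\{\frac12\left(\frac{z^2+v}{N_1}-1-\log\frac v{N_1}\right)+I_0(r,t)+\rho I_1(r,t)\right\},\label{eq:E0simple}
\end{gather}
where the minimum is over $z\ge0$, $v>0$ and $r^2<Pt$, with $t=(\sqrt\Lambda+z)^2+v$.
\end{corollary}

The model of~\cite{bdp15} is a case of equality with $N_1=\sigma^2$. We thus recover~\eqref{eq:old}, together with the dispersion and the high-rate reliability function of that channel.

\section{Proofs of Theorems~\ref{thm:disp} and~\ref{thm:exp}}\label{sec:proof}
We first fix some notation. For a given $a\in\mathbb R^k$, the \emph{residual noise} is
\[
\vec N=\vec W+\vec J-\vec Ta=\vec e_a+\vec b_a+\vec J .
\]
Given $\vec T$, we write $\vec x=\vec x^\parallel+\vec x^\perp$, where $\vec x^\parallel$ is the projection on the column space of $\vec T$. For $n>k$ the orthogonal complement of this space almost surely has dimension $n'=n-k$. The abbreviation \emph{w.h.p.} means ``outside an event of probability $O(1/n)$''. Implied constants do not depend on the code, the message or the jamming strategy.

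\subsection{Codebook Construction}
The code has parameters $a\in\mathbb R^k$ and $c\in\mathbb R$. Write $a^\top T=a_1^\top A+a_2^\top D$. Let $\mathcal B$ be the ball of radius $\sqrt{nP}$ about the origin. It embeds in the torus $\mathbb T=\mathbb R^n/(3\sqrt{nP}\,\mathbb Z^n)$. Let $v_n=\vol\mathcal B/\vol\mathbb T$.

\emph{Encoding:}
\begin{itemize}
\item The shared randomness provides $M$ bins, each with $\lceil n^2/v_n\rceil$ codewords. All codewords are independent and uniform on $\mathbb T$.
\item The encoder finds the first codeword $\vec U$ in bin $m$ such that $\vec U=\vec X+c(\vec S_0+\vec Aa_1)$ in $\mathbb T$ for some $\vec X\in\mathcal B$, and it sends this $\vec X$. If there is none, it sends $\vec 0$.
\end{itemize}

\emph{Decoding:} The decoder maps $c(\vec Y-\vec Da_2)$ to $\mathbb T$. It outputs the $\min\{L,M\}$ bins closest to this point in the quotient Euclidean distance.

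\subsection{Some Important Lemmas}
Lemma~\ref{lem:anderson} is quoted from~\cite{anderson}. The other lemmas are proved in the appendix. The first one removes the encoder's share of the state from the analysis.

\begin{lemma}[Coding Bound]\label{lem:code}
Let $\vec X'$ be uniform on $\mathcal B$ and independent of all other variables, and let
\[
\Theta=\left(\frac{\|\vec X'-c(\vec X'+\vec N)\|^2}{nP}\right)^{n/2}.
\]
For every message and jamming strategy, the error probability of the code is at most $e^{-n^2}+\E\min\{1,(2n^2M\Theta)^L\}$.
\end{lemma}

The next three lemmas are used for Theorem~\ref{thm:disp}. In that context $e$ and $b$ stand for $e_{a_*}$ and $b_{a_*}$.

\begin{lemma}[Worst Jamming Direction]\label{lem:saddle}
Let $\xi$ be a standard normal variable independent of everything else. There is a vector $u$ with $\|u\|\le1$ such that the standard normal variable $G=u^\top B+\sqrt{1-\|u\|^2}\,\xi$ is independent of $e$, satisfies $b=\beta G$, and makes $e+\kappa G$ independent of $T$.
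\end{lemma}

The jammer can generate a block $\vec G$ from $\vec B$. If it sends $\vec J=\sqrt{n\Lambda}\,\hat{\vec G}$, the residual noise for $a=a_*$ is
\[
\vec N^\circ=\vec e+\big(\beta\|\vec G\|+\sqrt{n\Lambda}\big)\hat{\vec G}.
\]

\begin{lemma}[\cite{anderson}]\label{lem:anderson}
Let $\vec H$ have an even density with convex superlevel sets, and let $\mathcal C$ be a convex set symmetric about the origin. For every $\vec v$, $\PP(\vec H+s\vec v\in\mathcal C)$ is non-increasing in $s\ge0$.
\end{lemma}

\begin{lemma}[Normal Approximation]\label{lem:clt}
Let $\zeta$ be independent of $\|\vec N^\circ\|$ and distributed as one coordinate of a uniform unit vector in $\mathbb R^n$ or in $\mathbb R^{n'}$. Put
\[
\Psi=n\sqrt{\alpha(1-\alpha)}\,\zeta-\frac{\alpha}{2N_*}\big(\|\vec N^\circ\|^2-nN_*\big).
\]
Then w.h.p.\ both $n\zeta$ and $\|\vec N^\circ\|^2-nN_*$ are $O(\sqrt{n\log n})$, and
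\[
\sup_x\big|\PP(\Psi\le-x\sqrt{nV})-Q(x)\big|=O(n^{-1/2}\log n).
\]
\end{lemma}

The remaining lemmas are used for Theorem~\ref{thm:exp}. On $\mathcal F$ we abbreviate $I_j(r,t(K))$ to $I_j$.

\begin{lemma}[The Convex Program]\label{lem:convex}
The minimum in~\eqref{eq:E0} is attained. The function $E_0$ is concave, non-decreasing and bounded, with $E_0(0)=0$ and $E_0(\rho)<\rho C$ for $\rho>0$. For $R>0$,
\begin{equation}\label{eq:dual}
E_{sp}(R)=\inf\{\dd(K)+I_0:(K,r)\in\mathcal F,\ I_1<R\},
\end{equation}
and this is positive if $R<C$.
\end{lemma}

\begin{lemma}[Moment Bound]\label{lem:moment}
For every $\rho>0$ there are $a$ and $c$ such that $\E\Theta^\rho\le3\sqrt n\,e^{-nE_0(\rho)}$ for all $n$ and all jamming strategies.
\end{lemma}

\begin{lemma}[Sphere Packing]\label{lem:sp}
If $(K,r)\in\mathcal F$ and $I_1<R$, then the left side of~\eqref{eq:conv} is at most $\dd(K)+I_0$.
\end{lemma}

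\subsection{Probability of Error Analysis for Theorem~\ref{thm:disp}}
We show that the same variable $\Psi$ governs both directions.

\emph{Achievability:} Take $a=a_*$, $c=\alpha$ and $L=1$. Then
\[
\vec X'-\alpha(\vec X'+\vec N)=\big[(1-\alpha)\vec X'-\alpha\vec e\big]-\alpha(\vec b+\vec J).
\]
The bracketed vector is independent of $(\vec B,\vec J,\vec G)$. Its density is rotation invariant, and it is log-concave as a convolution of log-concave densities. Also, $\|\vec b+\vec J\|\le\beta\|\vec G\|+\sqrt{n\Lambda}$. Applying Lemma~\ref{lem:anderson} to balls, conditionally on $(\vec B,\vec J,\vec G)$, shows that $\Theta$ is stochastically largest when $\vec N=\vec N^\circ$. It suffices to evaluate the bound of Lemma~\ref{lem:code} in this case.

Let $\zeta=\langle\hat{\vec X}',\hat{\vec N}^\circ\rangle$, which is as in Lemma~\ref{lem:clt}. Since $\PP(\|\vec X'\|^2\le snP)=s^{n/2}$ for $0\le s\le1$, we have $\|\vec X'\|^2=nP-O(\log n)$ w.h.p. Using $\alpha N_*=(1-\alpha)P$, we get, w.h.p.,
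\begin{align*}
\|(1-\alpha)\vec X'-\alpha\vec N^\circ\|^2
&=(1-\alpha)^2nP+\alpha^2\|\vec N^\circ\|^2-2\alpha(1-\alpha)n\sqrt{PN_*}\,\zeta+O(\log n)\\
&=n(1-\alpha)P\,(1-2\Psi/n)+O(\log n).
\end{align*}
As $1-\alpha=e^{-2C}$, this gives $\log\Theta=-nC-\Psi+O(\log n)$ w.h.p. Lemma~\ref{lem:code} and the inequality $\min\{1,x\}\le\mathbf 1\{x>1/n\}+1/n$ yield
\begin{equation}\label{eq:up}
P_e^*(n,M,1)\le\PP\big(\Psi\le\log M-nC+O(\log n)\big)+O(1/n).
\end{equation}

\emph{Converse:} Let the jammer send $\vec S_0=\vec 0$ and $\vec J=\sqrt{n\Lambda}\,\hat{\vec G}$, so that $\vec N=\vec N^\circ$. This strategy does not depend on the code or the message. It is therefore enough to bound the error of every deterministic code for a uniform message. We reveal $\vec T$ to both users and condition on it. The code then consists of codewords $\vec x_m$ and disjoint decoding sets for $\vec Y'=\vec Y-\vec Ta_*=\vec x_m+\vec N$.

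The matrix $(\vec e,\vec G)$ is a linear function of the columns of $\vec T$ plus an independent matrix with i.i.d.\ zero-mean Gaussian rows. The map $(\vec e,\vec G)\mapsto\vec N$ commutes with orthogonal maps of $\mathbb R^n$. Hence the conditional law of $\vec N$ is invariant under the orthogonal maps which fix the columns of $\vec T$.

We next bound its density $p(\vec v)$. Since $\vec N$ contains the independent summand $\vec Z$, $p$ is a mixture of translates of the $\mathcal N(0,\sigma^2I_n)$ density. By invariance, $p(\vec v)$ equals the average of $p$ over the sphere $\{\vec z:\vec z^\parallel=\vec v^\parallel,\ \|\vec z^\perp\|=\|\vec v^\perp\|\}$. The surface integral of each translate over this sphere is at most $2n'(2\pi\sigma^2)^{-(k+1)/2}$. To see this, note that the unit normal $(u_1,\dots,u_{n'})$ satisfies $1\le\sum_i|u_i|$. Then project the integral weighted by $|u_i|$ along the $i$th axis, which is at most two-to-one. Thus
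\[
p(\vec v)\le\frac{O(n)}{\omega\,\|\vec v^\perp\|^{n'-1}},
\]
where $\omega$ is the area of the unit sphere in $\mathbb R^{n'}$.

Put $\imath=(n'-1)\log(\|\vec Y'^\perp\|/\|\vec N^\perp\|)$ and $\gamma=\log M-(k+3)\log n$. Since the decoding sets are disjoint,
\begin{equation}\label{eq:spectrum}
\PP(\text{correct},\ \imath\le\gamma,\ \|\vec Y'\|\le n)
\le\frac{O(n)e^\gamma}{M}\int_{\|\vec y\|\le n}\frac{d\vec y}{\omega\|\vec y^\perp\|^{n'-1}}
\le\frac{O(n)e^\gamma(2n)^kn}{M}=O(1/n).
\end{equation}

It remains to estimate $\imath$. Let $\zeta$ be the cosine of the angle between $\vec x_m^\perp$ and $\vec N^\perp$, using any fixed direction in the complement if $\vec x_m^\perp=\vec 0$. By the invariance above, $\zeta$ is as in Lemma~\ref{lem:clt}. W.h.p., $\|\vec Y'\|\le n$ and $2\|\vec N^\perp\||\zeta|\le\sqrt{nP}$. In that case $s^2+2s\|\vec N^\perp\|\zeta$ is largest on $[0,\sqrt{nP}]$ at the right endpoint, so
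\[
\|\vec Y'^\perp\|^2\le nP+2\sqrt{nP}\,\|\vec N^\perp\|\zeta+\|\vec N^\perp\|^2.
\]
Now $\vec N=(\vec e+\kappa\vec G)+\sqrt\Lambda(\sqrt n-\|\vec G\|)\hat{\vec G}$. The first term is white Gaussian and independent of $\vec T$ by Lemma~\ref{lem:saddle}, and the second has norm $O(\sqrt{\log n})$ w.h.p. Therefore $\|\vec N^\perp\|^2=\|\vec N\|^2-O(\log n)$ w.h.p. A Taylor expansion about $\|\vec N^\perp\|^2/n=N_*$ and $\zeta=0$ gives $\imath\le nC+\Psi+O(\log n)$ w.h.p. With~\eqref{eq:spectrum}, we obtain
\begin{equation}\label{eq:low}
P_e^*(n,M,1)\ge\PP\big(\Psi\le\log M-nC-O(\log n)\big)-O(1/n).
\end{equation}
Theorem~\ref{thm:disp} follows from~\eqref{eq:up}, \eqref{eq:low} and Lemma~\ref{lem:clt}, because $V>0$ and $Q^{-1}$ is Lipschitz near $\epsilon$.\hfill$\square$

\subsection{Probability of Error Analysis for Theorem~\ref{thm:exp}}
\emph{Achievability:} For $0<\rho\le L$ and $x\ge0$, we have $\min\{1,x^L\}\le x^\rho$. Hence Lemmas~\ref{lem:code} and~\ref{lem:moment} give~\eqref{eq:ach}.

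\emph{Converse:} Lemma~\ref{lem:sp} and~\eqref{eq:dual} give~\eqref{eq:conv}.

If $R\ge R_L$, the concave function $E_0(\rho)-\rho R$ is non-increasing for $\rho\ge L$. Its supremum over $[0,L]$ is then $E_{sp}(R)$, so the two bounds agree. Finally, $0\le R_L\le E_0(L)/L$ by concavity, and the remaining assertions follow from Lemma~\ref{lem:convex}.\hfill$\square$

\section{Discussion}\label{sec:discussion}
Consider the channel of~\cite{bdp15} with one change. The jammer still knows $S\sim\mathcal N(0,\sigma_S^2)$, $\sigma_S>0$, but the encoder's observation $A$ is $S$ plus independent Gaussian noise of variance $\eta$. For the estimate $aA$, the two parts of the error have variances $(1-a)^2\sigma_S^2$ and $\sigma^2+a^2\eta$. The minimum in~\eqref{eq:Nstar} occurs at
\[
a=\min\left\{1,\frac{\sigma_S(\sigma_S+\sqrt\Lambda)}{\sigma_S^2+\eta}\right\},
\]
and its value is
\[
N_*=\begin{cases}
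\sigma^2+\dfrac{\eta\,(\sigma_S+\sqrt\Lambda)^2}{\sigma_S^2+\eta},&\Lambda\le\eta^2/\sigma_S^2,\\[2mm]
\sigma^2+\Lambda+\eta,&\Lambda\ge\eta^2/\sigma_S^2.
\end{cases}
\]
In the first regime, the jammer of Lemma~\ref{lem:saddle} spends all its power on amplifying the state. In the second, it spends $\eta^2/\sigma_S^2$ on this and the rest on white noise, and the encoder precodes against the raw observation $A$. A jammer with no observation achieves only $\sigma^2+\Lambda+\eta\sigma_S^2/(\sigma_S^2+\eta)$. So state knowledge strictly helps the jammer for every $\eta>0$, although it does not at $\eta=0$.

Some questions are not settled here. For $L=1$ and $R<R_1$, Theorem~\ref{thm:exp} gives only bounds on the exponent. We have not identified the $O(\log n)$ term in Theorem~\ref{thm:disp}, and we have not limited the amount of shared randomness.

\section{Conclusion}\label{sec:conclusion}
For randomized codes on the dirty paper AVC with arbitrary memoryless Gaussian observations at the three parties, we found the capacity, the dispersion and the reliability function above the critical rate. These depend on the users' observations only through their joint span, and they are unaffected by an additional adversarial state shown to the encoder. The jammer's observation lowers the capacity exactly when it is correlated with the users' joint estimation error.

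\appendix
\subsection{Proof of Lemma~\ref{lem:code}}
\begin{proof}
Condition on the state, the observations, $\vec Z$, $\vec J$ and $\vec S_0$. These are jointly independent of the codebook. Encoding fails with probability at most $(1-v_n)^{n^2/v_n}\le e^{-n^2}$. If it succeeds, $\vec X$ is uniform on $\mathcal B$, whatever the conditioning values. In $\mathbb T$ we then have
\[
\vec U-c(\vec Y-\vec Da_2)=\vec X-c(\vec X+\vec N).
\]
An error requires $L$ other bins each to have a codeword within distance $\|\vec X-c(\vec X+\vec N)\|$ of the decoder's point. A ball in $\mathbb T$ has at most the volume of a Euclidean ball of the same radius. Given also $\vec X$, each other bin therefore has such a codeword with probability at most $\lceil n^2/v_n\rceil v_n\Theta\le2n^2\Theta$, where $\Theta$ is evaluated at $\vec X'=\vec X$. The bins are independent, and there are at most $M^L$ ways to choose $L$ of them.
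\end{proof}

\subsection{Proof of Lemma~\ref{lem:saddle}}
\begin{proof}
Let $h=\E[B(W-a_*^\top T)]$, so that $b=h^\top B$ and $\beta=\|h\|$. Zero is a subgradient of the objective in~\eqref{eq:Nstar} at $a_*$. Hence there is a subgradient $u$ of the Euclidean norm at $h$ such that
\[
\E[T(W-a_*^\top T)]+\sqrt\Lambda\,\E[TB^\top]u=0.
\]
Here $\|u\|\le1$, and $u=h/\beta$ if $\beta>0$. Thus $b=\beta G$, whether or not $\beta=0$. The display says that $W-a_*^\top T+\sqrt\Lambda G=e+\kappa G$ is uncorrelated with $T$, and so independent of it. Finally, $e$ is independent of $(B,\xi)$ and hence of $G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clt}}
\begin{proof}
We may take $\zeta=H_1/\|\vec H\|$, where $\vec H$ is a standard Gaussian vector independent of $(\vec e,\vec G)$. By Gaussian and Bernstein tail bounds, w.h.p.\ $H_1=O(\sqrt{\log n})$ and each of
\[
\|\vec H\|^2-n,\qquad\|\vec G\|^2-n,\qquad\|\vec e\|^2-n\tau^2,\qquad\langle\vec e,\vec G\rangle
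\]
is $O(\sqrt{n\log n})$. On this event, $n\zeta=\sqrt nH_1+O(\log n)$ and
\[
\beta\|\vec G\|+\sqrt{n\Lambda}=\kappa\sqrt n+\frac{\beta(\|\vec G\|^2-n)}{2\sqrt n}+O\left(\frac{\log n}{\sqrt n}\right).
\]
Since $N_*=\tau^2+\kappa^2$, it follows that
\[
\|\vec N^\circ\|^2-nN_*=\sum_{i=1}^n\left[(e_i^2-\tau^2)+2\kappa e_iG_i+\kappa\beta(G_i^2-1)\right]+O(\log n).
\]
This proves the first assertion. The three terms in the bracket are uncorrelated, with variances $2\tau^4$, $4\kappa^2\tau^2$ and $2\kappa^2\beta^2$. Also, $\sqrt nH_1$ can be realized as a sum of $n$ independent standard normal variables. So $\Psi$ is w.h.p.\ within $O(\log n)$ of a sum of $n$ i.i.d.\ variables with mean zero, variance $V$ and finite third absolute moment. The Berry--Esseen theorem gives the second assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convex}}
\begin{proof}
\emph{Convexity.} The function $\log\det K_{B'|BJ}$ is the minimum, over linear maps $H$, of the log-determinant of the covariance of $B'-H(B,J)$ under $K$. It is thus concave and upper semicontinuous in $K$. Hence $\dd$ is convex and lower semicontinuous. The function $t(K)$ is concave, being a minimum of linear functions. Next,
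\[
I_0(r,t)=-\frac12\log\left(1-\frac{r^2}{Pt}\right),\qquad I_1(r,t)=-\frac12\log\left(1-\frac{(P+r)^2}{Py}\right).
\]
The square of an affine function divided by a positive affine function is convex. So $I_0$ and $I_1$ are non-negative, convex in $(r,t)$ and non-increasing in $t$. It follows that $\mathcal F$ is convex and that $I_0$ and $I_1$ are convex on it.

\emph{Compactness.} Since $K_{B'|BJ}\preceq K_{B'|B}$,
\begin{equation}\label{eq:dlow}
\dd(K)\ge\tfrac12(\tr K_\Xi-\dim\Xi-\log\det K_\Xi)\ge0.
\end{equation}
The sublevel sets of $\dd$ in $\mathcal K$ are therefore compact. Suppose $\dd(K)<\infty$. Then $K_\Xi\succ0$, so $T$ has a non-singular covariance under $K$. Thus $t(K)$ is attained at a unique $a$, and both depend smoothly on $K$. The coefficient vector of $B'$ in $W+J-a^\top T$ has norm $\tau(a)\ge\sigma$, which gives
\begin{equation}\label{eq:tlow}
t(K)\ge\sigma^2\lambda_{\min}(K_{B'|BJ})>0.
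\end{equation}
As $I_0\le s$ means $r^2\le Pt(K)(1-e^{-2s})$, the sublevel sets of $\dd+I_0$ in $\mathcal F$ are compact. Hence the minimum in~\eqref{eq:E0} is attained.

\emph{Properties of $E_0$.} It is concave and non-decreasing, being a minimum of non-decreasing affine functions. Let $K_0$ be the covariance of $(\Xi,\sqrt\Lambda G)$. By Lemma~\ref{lem:saddle}, $\dd(K_0)=0$ and $t(K_0)=N_*$. At $(K_0,0)$ we have $I_0=0$, $I_1=C$, $\partial_rI_0=0$ and $\partial_rI_1>0$. Thus $E_0(0)=0$, and a small negative $r$ shows that $E_0(\rho)<\rho C$ for $\rho>0$.

Now take $K=\operatorname{diag}(I,sI,0)$, with blocks for $(B,B',J)$ and $s\sigma^2>P$, and take $r=-P$. By~\eqref{eq:tlow} this point lies in $\mathcal F$, and it has $I_1=0$. So $E_0$ is bounded.

\emph{Duality.} The last point is strictly feasible for the constraint $I_1\le R$. By Lagrange duality under Slater's condition, $E_{sp}(R)=\min\{\dd+I_0:I_1\le R\}$, the minimum being attained by compactness. Mixing a minimizer with the strictly feasible point gives~\eqref{eq:dual}.

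If this minimum is zero, a minimizer has $r=0$ and $\dd(K)=0$. By~\eqref{eq:dlow}, $K_\Xi=I$. Then $K_{B'|BJ}=I$, so $B'$ is uncorrelated with $(B,J)$. Hence $t(K)\le F_{a_*}(K)=\tau^2+\E_K(b+J)^2\le N_*$, and $R\ge I_1\ge C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}
\begin{proof}
Let $(K^*,r)$ attain $E_0(\rho)$, and let $a$ attain $t=t(K^*)$. Evaluate $w,y,I_0,I_1$ at $(r,t)$ and put
\[
c=\frac{P+r}{y},\qquad\lambda=-2\,\partial_t(I_0+\rho I_1)=\frac{1+\rho}{w}-\frac1t-\frac\rho y.
\]
We have $w\le t$ and $w\le y$, with equality only for $r=0$ and $r=-P$ respectively. Thus $\lambda>0$.

\emph{Claim 1:} For all $K\in\mathcal K$, $\ \frac\lambda2\big(F_a(K)-t\big)\le\dd(K)-\dd(K^*)$.

\emph{Proof of Claim:} We may assume $\dd(K)<\infty$. Let $K_s=(1-s)K^*+sK$, so that $(K_s,r)\in\mathcal F$ for small $s\ge0$. The function $F_a$ is linear in $K$, and its gradient in $a$ vanishes at the minimizer. Hence $t(K_s)=t+s(F_a(K)-t)+o(s)$. By convexity, $\dd(K_s)\le\dd(K^*)+s(\dd(K)-\dd(K^*))$. Optimality of $(K^*,r)$ now gives
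\[
0\le s\big(\dd(K)-\dd(K^*)\big)-\tfrac\lambda2s\big(F_a(K)-t\big)+o(s),
\]
which proves the claim.

\emph{Claim 2:} For every jamming strategy, $\ \E\exp\big(\frac\lambda2(\|\vec N\|^2-nt)\big)\le e^{-n\dd(K^*)}$.

\emph{Proof of Claim:} Let $\PP$ be the law of $(\vec B,\vec J,\vec B')$. Under $\PP$, $\vec B'$ is independent of $(\vec B,\vec J)$. For $s>0$, put $\phi=\min\{s,\frac\lambda2(\|\vec N\|^2-nt)\}$ and $d\QQ=e^\phi d\PP/\E e^\phi$. Then
\[
\log\E e^\phi=\E_\QQ\phi-\mathrm{KL}(\QQ\|\PP),
\]
where $\mathrm{KL}$ is relative entropy. Since $\phi$ is bounded, the moments and entropies below are finite. Let $K$ be the second moment matrix of $(\Xi_i,J_i)$ under $\QQ$, averaged over $i$. Then $K\in\mathcal K$ and $\E_\QQ\phi\le\frac{n\lambda}2(F_a(K)-t)$.

Apply the chain rule in the order $\vec B,\vec J,\vec B'$ and drop the non-negative term for $\vec J$. This gives
\[
\mathrm{KL}(\QQ\|\PP)\ge\tfrac n2\big(\tr K_\Xi+\dim\Xi\,\log2\pi\big)-h_\QQ(\vec B)-h_\QQ(\vec B'\mid\vec B,\vec J).
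\]
The Gaussian maximum entropy bound gives $h_\QQ(\vec B)\le\frac n2\log\det(2\pi eK_B)$. Subtracting from each $B'_i$ its regression on $(B_i,J_i)$ under $K$, and then removing the conditioning, likewise gives $h_\QQ(\vec B'\mid\vec B,\vec J)\le\frac n2\log\det(2\pi eK_{B'|BJ})$. Thus $\mathrm{KL}(\QQ\|\PP)\ge n\dd(K)$. By Claim~1, $\log\E e^\phi\le-n\dd(K^*)$. Letting $s\to\infty$ proves the claim.

\emph{Claim 3:} $\ \E[\Theta^\rho\mid\vec N]\le3\sqrt n\,\exp\big(-n(I_0+\rho I_1)+\frac\lambda2(\|\vec N\|^2-nt)\big)$.

\emph{Proof of Claim:} Put $q_0=Pw/t=Pe^{-2I_0}$ and $q_1=Pw/y=Pe^{-2I_1}$. Completing the square in two ways, for real $x$ and $v$,
\[
\frac{tx^2-2rxv+Pv^2}{Pw}=\frac{v^2}{t}+\frac{(x-rv/t)^2}{q_0}=\frac{(x+v)^2}{y}+\frac{(x-c(x+v))^2}{q_1}.
\]
Optimality in $r$ gives $\rho/y+(1+\rho)r/(Pw)=0$. When we add the first identity to $\rho$ times the second, the terms in $xv$ therefore cancel, leaving
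\begin{equation}\label{eq:quad}
\frac{(x-rv/t)^2}{q_0}+\rho\,\frac{(x-c(x+v))^2}{q_1}=\mu x^2+\lambda v^2
\end{equation}
for some constant $\mu$. Setting $v=0$ shows that $\mu>0$. Averaging~\eqref{eq:quad} over a zero-mean pair with variances $P,t$ and covariance $r$ shows that $1+\rho=\mu P+\lambda t$.

Let $\vec x\in\mathcal B$. By $s\le e^{s-1}$, followed by~\eqref{eq:quad} and $\|\vec x\|^2\le nP$,
\begin{align*}
\left(\frac{\|\vec x-c(\vec x+\vec N)\|^2}{nP}\right)^{n\rho/2}
&\le\exp\left(-n\rho I_1+\frac{\rho\|\vec x-c(\vec x+\vec N)\|^2}{2q_1}-\frac{n\rho}2\right)\\
&\le\exp\left(-n\rho I_1+\frac\lambda2(\|\vec N\|^2-nt)+\frac n2-\frac{\|\vec x-r\vec N/t\|^2}{2q_0}\right).
\end{align*}
Integrated over $\vec x\in\mathbb R^n$, the last two terms in the exponent contribute the factor $(2\pi eq_0)^{n/2}$. Stirling's formula gives $\vol\mathcal B\ge(2\pi eP)^{n/2}/(3\sqrt n)$. Dividing proves the claim.

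Claims~2 and~3 give $\E\Theta^\rho\le3\sqrt n\,e^{-n(\dd(K^*)+I_0+\rho I_1)}=3\sqrt n\,e^{-nE_0(\rho)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sp}}
\begin{proof}
The matrix $\operatorname{diag}(I,\Lambda/2)$ has $\dd=0$. Mixing a small amount of it into $K$ does not increase $\dd(K)$, and it changes $t(K)$ continuously. So we may assume that $K\succ0$ and $K_J<\Lambda$. Let $a$ attain $t=t(K)$, and let $w,y$ be as in~\eqref{eq:I}. Below, $\delta>0$ is small, $n$ is large depending on $\delta$, and implied constants do not depend on $\delta$ or $n$.

\emph{The jammer.} It draws $J'_i$ from $B_i$, independently over $i$, using the conditional law of $J$ given $B$ under $\mathcal N(0,K)$. It sends $\vec J=\vec J'$ if $\|\vec J'\|^2\le n\Lambda$, and $\vec J=\vec 0$ otherwise. It sets $\vec S_0=\vec 0$. As before, it suffices to treat a deterministic code and a uniform message, with $\vec T$ revealed to both users.

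\emph{Change of measure.} Let $\PP$ be the true law of $(\Xi_i,J'_i)_{i\le n}$, and let $\QQ$ be the i.i.d.\ $\mathcal N(0,K)$ law. Both are non-degenerate zero-mean i.i.d.\ Gaussian laws, and the chain rule gives $\mathrm{KL}(\QQ\|\PP)=n\dd(K)$. Hence $\frac1n\log\frac{d\QQ}{d\PP}$ is a fixed affine function of the empirical second moment matrix $\widehat K$, with value $\dd(K)$ at $K$. Whenever $\widehat K=K+O(\delta)$, we therefore have
\begin{equation}\label{eq:com}
\vec J=\vec J'\qquad\text{and}\qquad\frac{d\PP}{d\QQ}\ge e^{-n(\dd(K)+O(\delta))}.
\end{equation}

Under $\QQ$, the vector $\vec N=\vec W+\vec J'-\vec Ta$ is $\mathcal N(0,tI_n)$ and independent of $\vec T$. Moreover, $(\Xi_i,J_i')$ is a linear function of $(T_i,N_i)$ plus an i.i.d.\ Gaussian residual independent of $(\vec T,\vec N)$. Call $\vec T$ \emph{typical} if $\vec T^\top\vec T/n$ is within $\delta$ of its $\QQ$-mean. This has $\QQ$-probability at least $1/2$. Suppose that $\vec T$ is typical and that
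\begin{equation}\label{eq:typ}
\|\vec N^\parallel\|\le1,\qquad\|\vec N\|^2=n(t+O(\delta)).
\end{equation}
Then $\vec T^\top\vec N/n=O(n^{-1/2})$. Chebyshev's inequality, applied to the empirical moments involving the residual, shows that $\widehat K=K+O(\delta)$ with $\QQ$-probability at least $1/2$ given $(\vec T,\vec N)$.

Given $\vec T$, let $\vec x_m$ be the codeword for $m$, and let $\mathcal D_m$ be the set of values of $\vec Y-\vec Ta$ for which $m$ is listed. When $\vec J=\vec J'$, an error is the event $\vec x_m+\vec N\notin\mathcal D_m$, which depends only on $(m,\vec T,\vec N)$. In view of~\eqref{eq:com}, the lemma follows from the next claim on letting $\delta\to0$.

\emph{Claim:} For every typical $\vec T$,
\[
\frac1M\sum_m\QQ\big(\vec N\text{ satisfies \eqref{eq:typ}},\ \vec x_m+\vec N\notin\mathcal D_m\mid\vec T\big)\ge e^{-n(I_0+O(\delta))}.
\]

\emph{Proof of Claim:} There are $p\in[0,P]$ and a set $\mathcal M$ of at least $M/\lceil P/\delta\rceil$ messages such that $\big|\|\vec x_m^\perp\|^2-np\big|\le n\delta$ for $m\in\mathcal M$. Put
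\[
\theta=r/P,\qquad w_p=t-\theta^2p,\qquad y_p=w_p+(1+\theta)^2p.
\]
Since $w_P=w$ and $y_P=y$, we have $w\le w_p\le t$ and $y_p/w_p\le y/w=e^{2I_1}$. For $m\in\mathcal M$, let
\[
\mathcal V_m=\left\{\theta\vec x_m^\perp+\vec z:\ \|\vec z^\parallel\|\le1,\ \big|\|\vec z\|^2-nw_p\big|\le n\delta,\ |\langle\vec z,\vec x_m^\perp\rangle|\le n\delta\right\}.
\]
Every vector in $\mathcal V_m$ satisfies~\eqref{eq:typ}. A $\mathcal N(0,w_pI_n)$ vector meets the three conditions on $\vec z$ with probability bounded away from zero, because $k$ is fixed. Its density there is at most $(2\pi ew_p)^{-n/2}e^{O(n\delta)}$. Hence
\[
\vol\mathcal V_m\ge(2\pi ew_p)^{n/2}e^{-O(n\delta)}.
\]

All the sets $\vec x_m+\mathcal V_m$, $m\in\mathcal M$, lie in the cylinder
\[
\left\{\vec y:\|\vec y^\parallel\|\le\sqrt{nP}+1,\ \|\vec y^\perp\|^2\le n(y_p+O(\delta))\right\},
\]
whose volume is at most $(2\pi ey_p)^{n/2}e^{O(n\delta)}$. No point lies in more than $L$ decoding sets, so
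\[
\sum_{m\in\mathcal M}\vol\big((\vec x_m+\mathcal V_m)\cap\mathcal D_m\big)\le L(2\pi ey_p)^{n/2}e^{O(n\delta)}.
\]
Since $M\ge e^{nR}$ and $R>I_1$, this is at most $\frac12\sum_{m\in\mathcal M}\vol\mathcal V_m$ for small $\delta$ and large $n$. At least half of the total volume thus causes errors. On each $\mathcal V_m$, the $\QQ$-density of $\vec N$ is at least $(2\pi et)^{-n/2}e^{-O(n\delta)}$. The average in the claim is therefore at least $(w_p/t)^{n/2}e^{-O(n\delta)}\ge e^{-n(I_0+O(\delta))}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Let $a_0=\E[TW]$. The objective in~\eqref{eq:Nstar} equals $N_1+\Lambda+\|a-a_0\|^2+2\sqrt\Lambda\,\beta(a)$. So $N_*\ge N_1+\Lambda$, with equality exactly when $\beta(a_0)=0$. This is the stated independence condition. In that case $a_*=a_0$, $\beta=0$ and $\tau^2=N_1$, which gives $C$ and $V$.

In the case of equality, $e=W-a_0^\top T$ is independent of $(B,T)$. A rotation of $B'$ does not change $E_0$, so we may take its first coordinate to be $e/\sqrt{N_1}$. Then $T$ does not involve this coordinate. Let $\dd(K)<\infty$. Under $K$, write $e=uJ+e'$ with $e'$ uncorrelated with $J$, and put $z=|u|\sqrt{K_J}$ and $v=\E_Ke'^2>0$. Then
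\[
t(K)\le\E_K(e+J)^2\le(\sqrt\Lambda+z)^2+v.
\]
The first diagonal entry of $K_{B'|BJ}$ is at most $v/N_1$, and the others are at most the corresponding entries of $K_{B'}$. Hadamard's inequality for both determinants in $\dd(K)$, together with $x-1-\log x\ge0$, gives
\[
\dd(K)\ge\frac12\left(\frac{z^2+v}{N_1}-1-\log\frac v{N_1}\right).
\]
For any $z\ge0$ and $v>0$, both displays hold with equality if $K_J=\Lambda$, $u=z/\sqrt\Lambda$, and the other coordinates of $\Xi$ are standard and uncorrelated with $(e,J)$. Since $I_0$ and $I_1$ are non-increasing in $t$, this proves~\eqref{eq:E0simple}. The resulting $C$, $V$ and $E_0$ depend only on $(P,\Lambda,N_1)$, so they agree with those of the channel with $S=0$, no observations and noise variance $N_1$.
\end{proof}

\end{document}
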